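# Decentralized Random Access with Local Links: The Optimal Excess Delay Is of the Order of the Burning Number

Claude

*Autonomous unpublished manuscript*

## Abstract

Devices that share a random access (RA) channel can often exchange short messages with their neighbors, and recent learning-based designs use such links in place of a central controller. How closely local exchange can approach centralized scheduling has remained unknown. We answer this question, up to universal constants, for every connected communication graph and every load $\rho\in[0.7,1)$. With $G$ message rounds per slot and the worst division of traffic among the devices, the optimal mean delay exceeds the centralized delay by an additive term whose order is the *burning number* of the $G$-th power of the graph. This term is $O(1+\sqrt{N/G})$ for $N$ devices and stays bounded as $\rho\to1$. The lower bound allows arbitrary learning rules and messages of unlimited length. The upper bound is attained by a collision-free protocol that learns the arrival rates, uses one control bit per packet, and sends on average less than one integer per link per slot. With equal rates, the control bit is unnecessary.

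## 1 Introduction

**1) Background and Motivations:** A controller that sees all queues of an RA network never wastes a slot while a packet is waiting. Without a controller, devices must discover who has something to send. If they do so through the channel alone, the delay at high load grows with the number of devices $N$.

Oh, Zhang, Hairi, Velasquez and Liu [1] proposed an intermediate architecture. All devices share one collision channel and hear its acknowledgments (ACKs). They also exchange scalars with their neighbors in a sparse graph, for $G$ rounds at a time. The basic question for this architecture is how much of the controller's performance the local links can recover, and which property of the graph decides it.

**2) The Learning Approach and Its Limitations:** In [1], the links are used to average rewards for multi-agent reinforcement learning (MARL). The analysis gives convergence to a neighborhood of a stationary point. Experiments with four devices show performance close to that of centralized training with decentralized execution (CTDE).

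Neither result compares the learned protocol with the best possible one. The trained actors also make no use of the links. Yet the reward in [1] combines the queue length with a publicly known quantity, so the links already carry the information that a scheduler needs.

The obvious way to use this information is to flood every arrival and serve a packet once everybody has heard of it. This adds the network diameter to the delay, which is of order $N/G$ on a ring. We show that the optimum is the square root of that.

**3) Our Approach and Contributions:** Measure distance by the number of slots a message needs to travel. Let $b$ be the least integer such that $b$ balls, of radii $0,1,\dots,b-1$, cover the network. This is the burning number of Bonato, Janssen and Roshanbin [2]. Our contributions are the following.

- We construct a collision-free protocol whose mean backlog is at most the centralized backlog plus $O(b)$, on every connected graph and for unknown arrival rates (Theorem 1). Packets that must be sent anyway announce other packets, and larger regions step in when a small region has too few packets to do so.
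- We prove a lower bound for all protocols, including all learning rules that communicate over the links and the channel (Theorem 2).
- We deduce that the worst-case excess delay is of order $b$ on *every* connected graph (Theorem 3). The bounds match with no logarithmic factor and no dependence on the load.
- For equal rates on vertex-transitive graphs, the same order is optimal with only the feedback assumed in [1], namely ACKs that identify the sender.

Section 2 discusses earlier work and Section 3 defines the model. Section 4 contains the protocol and the proofs. Section 5 treats common topologies, and Section 6 concludes.

## 2 Related Work

**1) Multiple Access without Local Links:** Below load $1/e$, constant mean delay is possible for any number of users [3]. For an infinite Poisson population, the throughput is bounded away from one [4, 5]. Our lower bound is in the spirit of these converses. It must also cover devices that talk to each other, signal without having data, and broadcast what they know after each success.

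For finitely many users, the protocol of Ouyang and Teneketzis [6] achieves full throughput with delay at most $2N/(1-\rho)$. Mohan et al. [7] design low-delay polling schemes under partial information. Attaching control bits to packets is an established technique; see, for example, Chlebus, Kowalski and Rokicki [8]. None of these models includes a communication graph.

**2) Combining Local and Global Communication:** The closest earlier work is that of Afek, Landau, Schieber and Yung [9], who combined a point-to-point network with a multiaccess channel. They partition the graph into $O(\sqrt N)$ clusters of radius $O(\sqrt N)$ and solve one-shot tasks in time $\sqrt N$, up to logarithmic factors. We borrow their idea of balancing the number of clusters against the radius. In a different hybrid model, Chang, Hecht, Leitersdorf and Schneider [10] characterize one-shot dissemination on every graph, up to polylogarithmic factors, by a neighborhood-growth parameter.

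Persistent traffic raises a difficulty that one-shot tasks do not. Only a fraction $1-\rho$ of the slots can be spent on coordination. An excess delay that is uniform in $\rho$ therefore requires coordination that uses almost no slots of its own.

## 3 System Model and Problem Formulation

The devices $\mathcal N=\{1,\dots,N\}$, $N\ge2$, are the vertices of a known graph $\mathcal G$. Buffers are unlimited and initially empty. Each slot $t=0,1,\dots$ has four phases.

1. Each device waits or transmits. A transmission succeeds if it is the only one.
2. All devices hear the *outcome*: idle, collision, or an ACK naming the sender.
3. Device $i$ receives a Poisson number of packets with mean $\lambda_i$, independently over devices and slots.
4. Neighbors in $\mathcal G$ exchange messages for $G\ge1$ rounds. Data packets are not relayed.

Write $\lambda(S)=\sum_{i\in S}\lambda_i$, $\rho=\lambda(\mathcal N)<1$ and $\varepsilon=1-\rho$. Protocols may be randomized and may depend on the whole local history. We consider three nested classes.

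- $\Pi_0$: protocols exactly as above.
- $\Pi_1$: each packet also carries one control bit, which the ACK repeats.
- $\Pi_\infty$: the control field is unlimited, any device may send a frame without data, and shared randomness is available. The ACK also states whether data were delivered.

Let $Q(t)$ be the total backlog at the start of slot $t$, and $A(t)$ the number of arrivals in that slot. Set $U(t)=1$ if the slot is *wasted*, meaning that no packet is delivered, and $U(t)=0$ otherwise. Let $X(t)$ be the backlog of a work-conserving centralized scheduler with the same arrivals, and let $I(t)=\mathbf 1\{X(t)=0\}$. Then

$$Q(t+1)=Q(t)-1+U(t)+A(t),\qquad X(t+1)=X(t)-1+I(t)+A(t).\tag{1}$$

The difference $D=Q-X$ satisfies $D(t+1)=D(t)+U(t)-I(t)$, and is nonnegative by induction.

The chain $X$ is the embedded M/D/1 queue. It converges to a stationary law $\zeta$ with $\zeta(0)=\varepsilon$, and $\mathbb EX(t)$ increases to $Q^*=\rho(2-\rho)/(2\varepsilon)$. Our goal is to minimize the *excess backlog* of a protocol $\pi$,

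$$\Delta(\pi,\lambda)=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb EQ(t)-Q^*=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb ED(t).$$

By Little's law, the excess mean delay is $\Delta/\rho$. The letters $c$ and $C$ denote positive universal constants whose values may change.

## 4 The Proposed Hierarchical Reservation Approach

We first collect some tools. We then describe the hierarchy and the protocol, and finally prove that the protocol is order-optimal.

### 4.1 Graph Burning and Poisson Queues: A Primer

Let $d(i,j)=\lceil \mathrm{hops}(i,j)/G\rceil$ and $B(i,r)=\{j:d(i,j)\le r\}$. The burning number $b$ is taken in this metric. The definition gives two facts [2]:

- The network is covered by $b$ balls of radius $b$.
- If $k$ balls of radius $R$ cover the network, then $b\le k+R$.

We use Sekanina's theorem [11]: the vertices of a connected graph can be ordered so that consecutive ones are at most three hops apart.

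We also use the Mecke equations [12, Ch. 4]. For a Poisson configuration $\omega$ with intensity $\nu$ on a finite set, and $f\ge0$,

$$\mathbb E\sum_{p\in\omega}f(p,\omega-p)=\sum_p\nu(p)\,\mathbb Ef(p,\omega).$$

Likewise, the expected sum of $f(p,p',\omega-p-p')$ over ordered pairs of distinct members of $\omega$ equals $\sum_{p,p'}\nu(p)\nu(p')\,\mathbb Ef(p,p',\omega)$.

**Lemma 1 (Centralized Queue).** *For all $t$ and $x$, $\mathbb EX(t)\le\sqrt{2t}$ and $\zeta(x)\le4\varepsilon$.*

*Proof.* The increments of $X$ have second moment at most 2, and negative mean when $X>0$. Hence $\mathbb EX(t)^2\le2t$.

Balancing the stationary flow between $\{0,\dots,x\}$ and its complement gives

$$e^{-\rho}\zeta(x+1)=\varepsilon\,\mathbb P(A>x)+\sum_{y=1}^x\zeta(y)\,\mathbb P(A>x-y+1).$$

Since $\sum_{k\ge1}\mathbb P(A>k)=\rho-1+e^{-\rho}\le e^{-\rho}$, we get $\zeta(x+1)\le\max_{y\le x}\zeta(y)+e\varepsilon\,\mathbb P(A>x)$. Therefore $\sup_x\zeta(x)\le\varepsilon(1+e\rho)\le4\varepsilon$. ∎

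### 4.2 The Hierarchy of Regions and Cells

Suppose that $\mathcal G$ is connected.

**Regions.** Choose a maximal set of centers with pairwise distances greater than $2b$. A ball of radius $b$ holds at most one center, so there are at most $b$ centers. Assign each device to a nearest center. Each resulting cluster has radius at most $2b$. It contains the neighbors of its center, so it has at least two devices.

Clusters joined by an edge have centers within distance $4b+1\le5b$. By Sekanina's theorem, we can order the clusters so that consecutive centers are within $15b$. Pad the sequence with empty clusters to length $2^K<2b$, and build a complete binary tree on it. The nodes of this tree are called *regions*.

A region $v$ of level $k\in\{0,\dots,K\}$ consists of $2^k$ consecutive clusters. Its diameter is at most

$$T_v=15b\,2^k.$$

Each nonempty region is split into two fixed *halves*, each holding at least a third of its devices. We put $m=25T_{\rm root}\le750b^2$.

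**Rate estimates.** Time is divided into *epochs* $[0,2T_{\rm root})$ and $[2^aT_{\rm root},2^{a+1}T_{\rm root})$ for $a\ge1$. In the epoch starting at $t_0$, let $\hat\lambda_i$ be the fraction of the arrivals before $t_0/2$ that occurred at device $i$. If there were none, let $\hat\lambda_i=1/N$.

The *volume* of a region in this epoch is $V_v=\hat\lambda(v)T_v$. It at least doubles from child to parent. Put $\ell(V)=4+\lceil\log_2(4V+1)\rceil$ and $\ell_v=\ell(V_v)$. Fix a universal constant $V_0\ge48^3$ such that $\ell(V)\le V^{1/3}/12$ for all $V\ge V_0$.

A non-root region is *heavy* if $V_v\ge V_0$. Summing a geometric series gives, for each device $i$,

$$\sum_{v\ni i,\ v\text{ heavy}}\frac{2\ell_v}{V_v}\le\sum_{v\ni i,\ v\text{ heavy}}V_v^{-2/3}\le1.\tag{2}$$

**Labels.** A packet arriving at $i$ receives an independent random region as its *label*. Each heavy $v\ni i$ is chosen with probability $V_v^{-2/3}$. The remaining probability goes to $\beta(i)$, the lowest region containing $i$ that is heavy or is the root.

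**Cells.** A *cell* is a pair $(v,j)$ with $j\in\mathbb Z$. Its *period* is $[jT_v,(j+1)T_v)$, and its *cohort* is the set of packets that arrive in $v$ during this period. Its *turn* is the later interval $[(j+6)T_v,(j+7)T_v)$.

If $v$ has parent $w$, the *sponsor* of $(v,j)$ is $(w,\lfloor j/2\rfloor-4)$. Thus $(w,J)$ sponsors four cells, with indices $2J+8$ and $2J+9$ in each child.

A non-root cell $(v,j)$ is *good* if all of the following hold:

- Its period and turn lie in one epoch, and $v$ is heavy in that epoch.
- Its cohort has at most $4V_v$ packets.
- Its cohort has at least $\ell_v$ packets labeled $v$. In the version without a control bit, we require $\ell_v$ such packets from each half.

The first $\ell_v$ of these packets, or the first $\ell_v$ from each half, are the *carriers* of the cell. Packets are always ordered by a fixed rule.

Root cells are *live* and have no carriers. Any other cell is live if it is good and its sponsor is live.

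For a given packet, consider the cells whose cohort contains it and whose region is its label or an ancestor of its label. The lowest live one *claims* the packet. Every packet is thus claimed exactly once, and a live cell claims its own carriers.

### 4.3 The Proposed Protocol

**Algorithm 1: Hierarchical Reservation.** The devices maintain a common first-in first-out list of groups of packets.

1. **Notify.** Forward each arrival, as the pair (device, level of label), along a fixed shortest-path tree rooted at its device.
2. **Compose.** At the start of its turn, each live non-root cell forms an $\ell_v$-bit message. Four bits say which of the cells it sponsors are good (zeros at level 0). The other bits give the number of non-carriers that it claims.
3. **Announce.** If some live cell in its turn has unsent carriers, give the slot to such a cell of lowest level, breaking ties by index. Its $k$-th carrier transmits the $k$-th message bit in the control field. Without a control field, the $k$-th carriers of the two halves are sent one after the other, and their order encodes the bit.
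4. **Serve.** Otherwise, transmit the first packet of the list. If the list is empty, all devices wait.
5. **Append.** When the turn of a live cell ends, append the non-carriers that it claims to the list as one group. Simultaneous groups are appended in a fixed order.

A notice in Step 1 is a single integer of $O(\log N)$ bits. Its recipient infers the arrival slot from the hop distance. Each notice crosses each link at most once, so a link carries at most $\rho<1$ integers per slot on average.

**Lemma 2 (Correctness).** *For every arrival sequence, Algorithm 1 can be executed from local information and causes no collisions. If slot $t$ is wasted, then every waiting packet has age less than $7T_v$, where $v$ is the region of the cell that claims it.*

*Proof.* Every device in a region $v$ hears of an arrival in $v$ within $T_v$ slots. In particular, all devices know $\hat\lambda$ at the start of each epoch.

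First, every live cell sends all its carriers within its turn. Consider a turn of length $T_v$. Any turn of the same or lower level that meets it lies inside it. By (2), all these turns together have at most

$$T_v\sum_{u\text{ heavy}}\frac{2\ell_u}{T_u}=T_v\sum_i\hat\lambda_i\sum_{u\ni i,\ u\text{ heavy}}\frac{2\ell_u}{V_u}\le T_v$$

carriers. If one carrier of our cell remained unsent, Step 3 would have given all $T_v$ slots to other carriers in this count, which is impossible.

Next, we show by induction on time that at the start of the turn of $(v,j)$:

- (a) all devices know whether the cell is live;
- (b) if it is live, the devices in $v$ know its message and the packets it claims.

For (a), if the parent of $v$ is the root, everybody has already heard of the whole cohort. Otherwise, the turn of the sponsor has ended. Everybody knows whether the sponsor was live and, if it was, has decoded its message.

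For (b), the devices in $v$ know all arrivals in $v$ before time $(j+5)T_v$. These include the cohort of $(v,j)$ and the cohorts of the cells it sponsors. Every lower cell that shares a packet with $(v,j)$ began its turn before $(j+4)T_v$, so its status is known by (a).

Consequently, everybody knows the group sizes and knows which cell or list position owns the current slot. The devices of the corresponding region know which packet is meant, and only its owner transmits.

Finally, in a wasted slot the list is empty. All packets claimed by cells whose turn has ended have then been delivered. The turn of a cell of $v$ ends at most $7T_v$ slots after any arrival in its cohort. ∎

### 4.4 Theoretical Performance Analysis

We use two assumptions.

**Assumption 1 (High Load).** $0.7\le\rho<1$.

**Assumption 2 (Connectivity).** The graph $\mathcal G$ is connected.

**Theorem 1 (Excess Backlog of Hierarchical Reservation).** *Under Assumptions 1 and 2, Algorithm 1 with a control bit has $\Delta\le Cb$ for every $\lambda$. If the rates are equal, the version without a control bit also has $\Delta\le Cb$.*

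*Proof.* **Step 1: Reduction to wasted slots.** We use the standard quadratic drift method [13]. By Lemma 2,

$$U(t)=1\ \Longrightarrow\ Q(t)\le\sum_{t-m\le s<t}A(s)\le X(t)+m.\tag{3}$$

Since $D$ increases only in wasted slots, $D\le m+1$ always. So $\mathbb EQ(n)$ is bounded in $n$, and (1) gives $\frac1n\sum_{t<n}\mathbb EU(t)\to\varepsilon$. Squaring (1) yields

$$\mathbb EQ(t+1)^2-\mathbb EQ(t)^2=-2\varepsilon\,\mathbb EQ(t)+2\,\mathbb E[Q(t)U(t)]+(1-2\rho)\bigl(1-\mathbb EU(t)\bigr)+\rho+\rho^2.$$

Averaging over $t<n$ and using $\mathbb EQ(n)^2\ge0$, we obtain

$$\Delta\le\frac1\varepsilon\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E[Q(t)U(t)].\tag{4}$$

Call $t$ *regular* if $[t-m,t+m)$ lies in one epoch. Call an estimate *accurate* if $\hat\lambda_i/2\le\lambda_i\le2\hat\lambda_i$ for all $i$. Irregular slots have density zero. For regular $t$, the estimate is determined before slot $t-m$. By the law of large numbers, it is accurate with probability tending to one.

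By (3), the conditional mean of $Q(t)U(t)$ given the history before $t-m$ is always at most $m$. Hence irregular slots and inaccurate estimates contribute nothing to (4). In Steps 2 and 3, we fix a regular $t$ and condition on a history before $t-m$ with an accurate estimate.

**Step 2: The backlog in a wasted slot.** Let $Z_0$ count the packets that arrive in $[t-7T_u,t)$, where $u$ is the label of the packet.

For a heavy region $w$, consider the window $[t-25T_w,t)$. If some cell of $w$ whose period lies in this window is not good, let $Y_w$ be the number of arrivals in $w$ during the window. Otherwise let $Y_w=0$. We claim that

$$U(t)=1\ \Longrightarrow\ Q(t)\le Z:=Z_0+\sum_{w\text{ heavy}}Y_w.\tag{5}$$

Take a waiting packet that is not counted in $Z_0$, and let $a$ be its age. Let $v$ be the highest region containing its device with $7T_v<a$. Then $v$ is at or above the label. By Lemma 2, it is strictly below the claiming region. So $v$ is heavy, $a\le14T_v$, and the cell of $v$ that contains the packet is not live. The period of this cell lies in $[t-15T_v,t)$.

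Following sponsors upward from this cell, we reach a cell that is not good, in a heavy region $w$ at or above $v$. A step to a sponsor in region $w'$ moves the start of the period back by at most $5T_{w'}$, and also moves its end back. These shifts total at most $10T_w$. The period reached therefore lies in $[t-25T_w,t)$, and $Y_w$ counts the packet. This proves (5).

**Step 3: Concentration.** We show that, for a universal constant $C_1$,

$$\mathbb EZ\le C_1b,\qquad \mathbb E(Z-\mathbb EZ)^4\le Cb^2.\tag{6}$$

The variable $Z_0$ is Poisson with mean at most

$$14\Bigl(\sum_{v\text{ heavy}}V_v^{1/3}+\sum_i\hat\lambda_iT_{\beta(i)}\Bigr).$$

Level $k$ has at most $2b\,2^{-k}$ regions, of total volume $15b\,2^k$. By Hölder's inequality, it contributes at most $4b\,2^{-k/3}$ to the first sum.

In the second sum, devices with $\beta(i)$ at level 0 contribute at most $15b$. Any other device lies in a non-heavy child $u$ of $\beta(i)$. Each such $u$ contributes at most $2T_u\hat\lambda(u)\le2V_0$, and there are fewer than $4b$ regions. Hence $\mathbb EZ_0\le Cb$ and $\|Z_0-\mathbb EZ_0\|_4\le C\sqrt b$.

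Now consider a cell in the definition of $Y_w$. Since $t$ is regular, it meets the first condition for being good. Its cohort size is Poisson with mean at most $2V_w$. Each label count in the third condition is Poisson with mean at least $V_w^{1/3}/6\ge2\ell_w$. This is the only place where the version without a control bit needs equal rates.

By Chernoff bounds, the cell fails to be good with probability at most $3\exp(-V_w^{1/3}/48)$. There are at most 25 such cells. The number of arrivals in the window is Poisson with mean at most $50V_w$. The Cauchy–Schwarz inequality gives

$$\mathbb EY_w^4\le CV_w^4\exp(-V_w^{1/3}/96)\le C.$$

The variables $Y_w$ at one level depend on labeled arrivals in disjoint regions, so they are independent. Their sum at level $k$ therefore has mean at most $Cb\,2^{-k}$ and centered $L^4$ norm at most $C(b\,2^{-k})^{1/2}$. Minkowski's inequality over the levels proves (6).

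**Step 4: Uniformity in the load.** It remains to gain the factor $\varepsilon$ needed in (4). Let $\xi$ be $Z$ minus its conditional mean. If $U(t)=1$, then

$$X(t-m)\le X(t)+m\le Q(t)+m\le\xi+C_1b+m.$$

With $y(x)=\max\{b,\ x-m-C_1b\}$, it follows that

$$Q(t)U(t)\le(C_1+1)\,b\,U(t)+\xi\,\mathbf 1\{\xi\ge y(X(t-m))\}.$$

The first term has long-run mean at most $(C_1+1)b\varepsilon$. By (6), the second has conditional mean at most $Cb^2/y(X(t-m))^3$. We now average over the history and let $t\to\infty$. By Lemma 1 and $m\le750b^2$, the limit is at most

$$C\varepsilon b^2\sum_{x\ge0}y(x)^{-3}\le C\varepsilon b^2\Bigl(\frac{m+Cb}{b^3}+\frac1{b^2}\Bigr)\le C\varepsilon b.$$

Substituting in (4) completes the proof. ∎

The next theorem applies when a packet is unlikely to hear of any other packet within $r$ slots. It does not need connectivity.

**Theorem 2 (Lower Bound for All Protocols).** *Under Assumption 1, let $r$ be a positive integer such that*

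$$\eta:=r\max_i\lambda(B(i,2r))\le10^{-3}.$$

*Then every $\pi\in\Pi_\infty$ satisfies $1+\Delta(\pi,\lambda)\ge cr$.*

*Proof.* Let $\mathcal F_s$ be generated by the arrivals before slot $s$ and all random bits of the protocol. Steps 1–3 show that a network with a small backlog must waste many slots:

$$u:=\mathbb E\Bigl[\sum_{s\le t<s+r}U(t)\Bigm|\mathcal F_s\Bigr]\ge\frac4{13}\bigl(r-2Q(s)-4\eta r\bigr).\tag{7}$$

Steps 4 and 5 turn this into a bound on $\Delta$.

**Step 1: Free packets.** Condition on $\mathcal F_s$. The execution in $[s,s+r)$ is a function of the Poisson configuration $\omega$ of new packets. Its intensity is $\nu(i,t)=\lambda_i$. Distances between points refer to their devices, and $B_p$ denotes the ball of radius $r$ around the device of $p$. The points within $2r$ of any device have $\nu$-measure at most $\eta$.

Messages travel distance at most one per slot. So the action of a device, including its control field, depends only on earlier outcomes and on the points of $\omega$ within distance $r$. In particular, while the outcomes agree, adding a point $p$ changes no action outside $B_p$.

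The *witnesses* of a slot are its two transmitters of lowest index, or its only transmitter. A point $p$ is *free for $\omega$* if:

- no point of $\omega$, and no packet present at time $s$, is within distance $2r$ of $p$; and
- $B_p$ contains no witness of any slot in $[s,s+r)$ under $\omega$.

A packet $p\in\omega$ is *free* if it is free for $\omega-p$. Distinct free packets have disjoint balls.

The points that are not free for $\omega$ have measure at most $\eta(|\omega|+Q(s)+2r)$. By the Mecke equation, the expected number of new packets that are not free is at most $\eta(3r+Q(s))$.

**Step 2: Removing one packet.** Let $n_I$ and $n_C$ be the expected numbers of idle and collision slots in the window. Then $n_I+n_C\le u$.

Suppose that a free packet $p$ is delivered in the window. Its device has no data under $\omega-p$. So there is a first slot $\tau$ in which the outcomes under $\omega$ and $\omega-p$ differ.

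*Case A: slot $\tau$ is a collision under $\omega$.* It is not a collision under $\omega-p$, so at most one transmitter is outside $B_p$. Thus $B_p$ contains a witness of $\tau$ under $\omega$. Each collision accounts for at most two free packets, so the expected number in this case is at most $2n_C$.

*Case B: slot $\tau$ is not a collision under $\omega$.* Again at most one transmitter is outside $B_p$. Under $\omega-p$ all witnesses are outside $B_p$, so nobody in $B_p$ transmits in slot $\tau$. Since the outcomes differ, somebody in $B_p$ transmits under $\omega$, and does so alone. Hence the slot is idle under $\omega-p$.

Let $M_\tau(\omega)$ be the set of points $p$, free for $\omega$, such that:

- $\omega$ and $\omega+p$ give the same outcomes before $\tau$; and
- slot $\tau$ is idle under $\omega$ and has exactly one transmitter under $\omega+p$.

Put $\mu_\tau=\nu(M_\tau(\omega))$. These sets are disjoint, so $\sum_\tau\mu_\tau\le r$. By the Mecke equation, the expected number of packets in Case B is at most $\sum_\tau\mathbb E\mu_\tau$.

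**Step 3: Adding two packets.** Take $p,p'\in M_\tau(\omega)$ at distance greater than $2r$. We show by induction that $\omega+p+p'$ gives the same outcome as $\omega$ in each slot $t<\tau$. Given equal earlier outcomes, devices in $B_p$ act as under $\omega+p$, devices in $B_{p'}$ act as under $\omega+p'$, and all others act as under $\omega$.

- If $t$ is a collision under $\omega$, its two witnesses lie outside both balls and still collide.
- Otherwise, the outcome under $\omega$ is idle or names a device outside both balls. It is the same under $\omega+p$ and $\omega+p'$, so nobody in either ball transmits.

This completes the induction. In slot $\tau$, the configuration $\omega+p+p'$ has exactly two transmitters, one in each ball. Each of them has exactly one new packet within distance $r$. So the configuration and the slot determine the unordered pair $\{p,p'\}$.

The ordered pairs considered have measure at least $\mu_\tau^2-\eta\mu_\tau$. The two-point Mecke equation gives

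$$\mathbb E[\mu_\tau^2-\eta\mu_\tau]\le2\,\mathbb P(\text{collision in slot }\tau).$$

Also, $\mu_\tau=0$ unless $\tau$ is idle. The AM–GM inequality therefore gives $\mu_\tau\le\frac94\mathbf 1\{\tau\text{ idle}\}+\frac19\mu_\tau^2$, and so

$$\sum_\tau\mathbb E\mu_\tau\le\tfrac94n_I+\tfrac29n_C+\tfrac19\eta r.$$

Every delivered packet was present at time $s$, is not free, or falls under Case A or B. Hence

$$r-u\le Q(s)+\eta(3r+Q(s))+\tfrac{20}9n_C+\tfrac94n_I+\tfrac19\eta r\le2Q(s)+4\eta r+\tfrac94u.$$

This is (7).

**Step 4: Backlog when the centralized queue is empty.** We may assume $r\ge2\cdot10^6$ and $\Delta<\infty$. Put $h=\lfloor r/1000\rfloor$ and $\Phi=(D-h)^+$.

Call a slot with $X(t)=0$ *low* if $D(t)\le h$, and *high* otherwise. Let $L_n$ and $H_n$ count these slots before time $n$. By (1), $\mathbb E[L_n+H_n]\ge\varepsilon n$.

Suppose that $s$ is low, so that $Q(s)\le r/1000$ and $\Phi(s)=0$. By (1) and Lemma 1, the expected number of centralized idle slots in $[s,s+r)$ is at most $\varepsilon r+\sqrt{2r}\le0.301r$. With (7), this gives

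$$\mathbb E[\Phi(s+r)\mid\mathcal F_s]\ge\bigl(\tfrac4{13}\cdot0.994-0.301-0.001\bigr)r\ge0.003r.$$

Let $s_1$ be the first low slot, and $s_{k+1}$ the first low slot at or after $s_k+r$. These are stopping times, and at least $L_n/r$ of them precede $n$. The intervals $[s_k,s_k+r)$ are disjoint. So the expected total upward movement of $\Phi$ before time $n+r$ is at least $0.003\,\mathbb EL_n$.

On the other hand, $\Phi$ moves by at most one per slot and decreases only in high slots. Its upward movement is thus at most $H_n+D(n)+r$. Therefore

$$1.003\,\mathbb EH_n\ge0.003\,\varepsilon n-\mathbb ED(n)-r.\tag{8}$$

**Step 5: Averaging.** Put $\tilde D=\min\{D,h\}$. Since $\tilde D(t+1)$ is determined before $A(t)$,

$$\mathbb E[X(t+1)\tilde D(t+1)]=\mathbb E\bigl[(X(t)+I(t)-\varepsilon)\tilde D(t+1)\bigr].$$

When $X(t)>0$, we have $\tilde D(t+1)\ge\tilde D(t)$. When $t$ is high, $\tilde D(t+1)=h$. Summing over $t<n$ and using $\mathbb E[X(n)\tilde D(n)]\le hQ^*$ gives

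$$\varepsilon\sum_{t=1}^n\mathbb ED(t)\ge h\,(\mathbb EH_n-Q^*).$$

Since $\Delta<\infty$, $\mathbb ED(n)$ is bounded along a subsequence. Dividing by $\varepsilon n$ along this subsequence and applying (8), we get $\Delta\ge0.002h\ge cr$. ∎

We now combine the two bounds. Call the network *$\kappa$-balanced* if any two balls of equal radius differ in size by a factor of at most $\kappa$. Vertex-transitive graphs have $\kappa=1$.

**Theorem 3 (Optimal Excess Backlog).** *Let Assumptions 1 and 2 hold.*

*(a) With suprema over all rate vectors of total load $\rho$,*

$$cb\ \le\ 1+\sup_\lambda\inf_{\pi\in\Pi_\infty}\Delta(\pi,\lambda)\ \le\ 1+\inf_{\pi\in\Pi_1}\sup_\lambda\Delta(\pi,\lambda)\ \le\ Cb.$$

*(b) If $\lambda_i=\rho/N$ for all $i$ and the network is $\kappa$-balanced, then*

$$cb/\kappa\ \le\ 1+\inf_{\pi\in\Pi_\infty}\Delta(\pi,\lambda)\ \le\ 1+\inf_{\pi\in\Pi_0}\Delta(\pi,\lambda)\ \le\ Cb.$$

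*Proof.* The middle inequalities are immediate, and the upper bounds are Theorem 1.

Let $R=\lfloor b/2\rfloor$, and let $P$ be a maximal set with pairwise distances greater than $R$. The balls of radius $R$ around $P$ cover the network. Hence $b\le|P|+R$, and $|P|\ge b/2$.

Put $r=\lfloor b/(2000\kappa)\rfloor$, with $\kappa=1$ in (a). If $r=0$, the claim follows from $\Delta\ge0$. Otherwise, note that $4r\le R$.

For (a), spread the load equally over $P$. A ball of radius $2r$ contains at most one point of $P$, so $\eta\le2r/b\le10^{-3}$.

For (b), the balls of radius $2r$ around $P$ are disjoint, so one of them has at most $2N/b$ devices. Every ball of that radius then has at most $2\kappa N/b$ devices, and again $\eta\le10^{-3}$.

Theorem 2 gives both lower bounds. ∎

Part (a) shows that knowing the rates, sending longer messages and using longer control fields together improve the worst case by at most a constant factor.

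## 5 Consequences and Discussion

### 5.1 Comparison of Topologies

Cutting a closed walk around a spanning tree into pieces of $GR$ hops gives $b\le R+\lceil2N/(GR)\rceil$. Taking $R=\lceil\sqrt{N/G}\rceil$ shows that on every connected graph, Algorithm 1 has mean backlog at most

$$\frac{\rho(2-\rho)}{2(1-\rho)}+C\Bigl(1+\sqrt{N/G}\Bigr).$$

For standard families, $b$ follows by counting the devices in a ball. The table gives the order of $1+\Delta$ for the worst division of traffic.

| Graph | Flood, then schedule | Optimal |
|---|---|---|
| Ring | $1+N/G$ | $1+\sqrt{N/G}$ |
| Two-dimensional torus | $1+\sqrt N/G$ | $1+(N/G^2)^{1/3}$ |
| Torus of fixed dimension $k$ | $1+N^{1/k}/G$ | $1+(N/G^k)^{1/(k+1)}$ |
| Bounded-degree expander | $1+(\log N)/G$ | $1+(\log N)/G$ |

For rings and tori, the optimal order is the same with equal rates and no control bit.

### 5.2 Comparison with Policies That Ignore the Links

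A policy that does not use the links at run time is a protocol on the graph with no edges. With equal rates, Theorem 2 with $r=\lfloor N/1000\rfloor$ gives $1+\Delta\ge cN$.

In our channel model, this applies to every CTDE policy that acts on its own queue and the channel feedback. It also applies to actors with the observations of [1] once training has stopped. On a ring with $G=1$, using the links during execution reduces the excess from $\Omega(N)$ to $\Theta(\sqrt N)$, which no improvement in training can achieve.

### 5.3 Scope of the Results

Some condition on the load is necessary. Below $1/e$, devices can emulate the constant-delay protocol of [3] without any links. We have not optimized the threshold $0.7$ or the constants. The constants are large, so the theorems describe scaling and do not predict the performance of a four-device network.

Our channel is the classical slotted one. We do not model the carrier-sensing timings, finite buffers or fairness objective of [1]. The link load of Algorithm 1 is bounded on average, not in each slot.

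## 6 Conclusion

We determined the delay cost of replacing a central scheduler with local message exchange on a collision channel. On every connected graph, the worst-case cost is additive, uniform over loads in $[0.7,1)$, and of the order of the burning number. A protocol with scalar messages attains this order, and no learning rule improves on it. Two questions remain open: the exact load at which the burning number starts to govern the delay, and whether the control bit is needed when the rates are unequal.

## References

[1] M. S. Oh, Z. Zhang, F. Hairi, A. Velasquez, and J. Liu. Consensus-based decentralized multi-agent reinforcement learning for random access network optimization. *MobiHoc*, 2025. arXiv:2508.07001.

[2] A. Bonato, J. Janssen, and E. Roshanbin. How to burn a graph. *Internet Mathematics*, 2016. arXiv:1507.06524.

[3] L. A. Goldberg, P. D. MacKenzie, M. Paterson, and A. Srinivasan. Contention resolution with constant expected delay. *Journal of the ACM*, 2000.

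[4] N. Pippenger. Bounds on the performance of protocols for a multiple-access broadcast channel. *IEEE Transactions on Information Theory*, 1981.

[5] M. L. Molle. On the capacity of infinite population multiple access protocols. *IEEE Transactions on Information Theory*, 1982.

[6] Y. Ouyang and D. Teneketzis. A common information-based multiple access protocol achieving full throughput and linear delay. arXiv:1506.08417, 2015.

[7] A. Mohan, A. Chattopadhyay, S. V. Vatsa, and A. Kumar. A low-delay MAC for IoT applications: Decentralized optimal scheduling of queues without explicit state information sharing. arXiv:2105.11213, 2021.

[8] B. S. Chlebus, D. R. Kowalski, and M. A. Rokicki. Maximum throughput of multiple access channels in adversarial environments. *Distributed Computing*, 2009.

[9] Y. Afek, G. M. Landau, B. Schieber, and M. Yung. The power of multimedia: Combining point-to-point and multiaccess networks. *Information and Computation*, 1990.

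[10] Y.-J. Chang, O. Hecht, D. Leitersdorf, and P. Schneider. Universally optimal information dissemination and shortest paths in the HYBRID distributed model. arXiv:2311.09548, 2023.

[11] M. Sekanina. On an ordering of the set of vertices of a connected graph. *Publications of the Faculty of Science, University of Brno*, 412, 1960.

[12] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[13] A. Eryilmaz and R. Srikant. Asymptotically tight steady-state queue length bounds implied by drift conditions. *Queueing Systems*, 2012.
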